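# The price of a small gradient table: A tight storage–iteration tradeoff for decentralized sums of non-convex functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—GT-SAGA minimizes a strongly convex sum of $N=nm$ smooth, possibly non-convex, functions over $n$ nodes. It evaluates one gradient per uniformly drawn sample and stores a table of $N$ vectors in $\mathbb R^p$. We determine how fast any method with this access to the data can be when the whole network stores only $S$ bits. Up to logarithmic factors, the answer is $m+m(\kappa^2p/S)^{1/4}$ iterations, where $\kappa$ is the condition number. The lower bound holds in polynomially high dimension and at polynomially small error, for all randomized methods whose query points have logarithmically many bits per coordinate. It makes no assumption on how the memory is used, and its hard instances have non-convex components. A decentralized algorithm attains the bound for storage from about $np$ to $Np$ bits whenever $m\ge\kappa/(1-\lambda)$, where $1-\lambda$ is the spectral gap of the network.**

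***Index Terms*—Variance reduction, decentralized algorithms, memory-constrained optimization, lower bounds.**

## I. Introduction

Variance reduction gives stochastic gradient methods a linear rate on finite sums, at a cost. **SAGA** [2] keeps one gradient in memory for every data sample. **SVRG** [3] keeps only a few vectors, but evaluates each sampled function at two points. For large models trained on small devices, it matters whether one of these costs must be paid.

Xin, Li, Kar, and Khan [1] combine SAGA with gradient tracking over $n$ nodes that hold $m$ samples each. They assume that each component is smooth and that only the global sum is strongly convex. Their method, **GT-SAGA**, needs $\mathcal O(\max\{m,\kappa^2/(1-\lambda)^2\}\ln\epsilon^{-1})$ iterations. In the big-data regime, where the first term dominates, this is a constant number of passes per digit of accuracy. They observe that this performance costs $m$ stored vectors per node, and that SVRG avoids the storage under other implementation constraints. The question left open is how much storage is necessary, and what rate is possible with less. A table might be subsampled, quantized, sketched, or coded across nodes, so an answer should cover nonlinear uses of memory.

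We answer this question for the function class and sampling rule of [1]. With storage for $s$ vectors in the whole network, the optimal number of passes is
$$\widetilde\Theta\big(1+(\kappa^2/s)^{1/4}\big),$$
under the conditions on dimension, precision, storage range, and network given in Theorems 1 and 2. Tildes hide logarithmic factors.

For sums of non-convex functions, SVRG-type methods attain $\widetilde{\mathcal O}(N+N^{3/4}\sqrt\kappa)$ gradient evaluations [4], [5]; see [6] for a decentralized version. The limited-memory methods $k$-SVRG [7] and SILAGE [8] evaluate a sampled function at more than one point. The finite-sum lower bounds of [9]–[11] count gradients and leave storage free, while [12], [13] study what is lost when the sample index is hidden. The memory lower bound of [14] concerns a single non-smooth function. We know of no published lower bound that relates the rate of variance reduction to its storage.

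Our hard instance is Nesterov's chain [15], with hidden directions and flat links as in [9]. Each gradient is corrupted by noise that cancels in the sum. The main difficulty is that a weak correlation with one hidden direction, which costs few bits, already exposes the next direction. We show that these correlations decay geometrically along the chain. Tracking correlations in this way is inspired by [16], and spreading a weak signal over many noisy sources is the theme of [11], [17]. We also use shifted dyadic partitions [18] and a sampling argument of the type in [19]. The main new step is a martingale that limits how much a bounded memory can extract from randomly arriving samples.

Section II states the model, and Section III gives the algorithm and the main results. Sections IV and V prove the lower and upper bounds. Section VI concludes.

## II. Problem Formulation

Node $i$ holds $m$ functions $f_{i,j}:\mathbb R^p\to\mathbb R$, and $N=nm$. The nodes solve
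$$\text{P1:}\qquad\min_{\mathbf x}F(\mathbf x)\triangleq\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i\triangleq\frac1m\sum_{j=1}^mf_{i,j}.$$

**Assumption 1.** *The communication graph, possibly directed, supports a doubly stochastic matrix $W$ with $\lambda\triangleq\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.*

**Assumption 2.** *$F$ is $\mu$-strongly convex.*

**Assumption 3.** *Each $\nabla f_{i,j}$ is $L$-Lipschitz.*

Let $\kappa=L/\mu$ and let $\mathbf x^*$ be the minimizer. We fix the scale by requiring $\|\mathbf x^*\|\le1$ and $\|\nabla f_{i,j}(\mathbf 0)\|\le L$. Replacing each component $f(\mathbf x)$ by $f(R\mathbf x)/R^2$, for a large $R$, achieves this without changing $L$ or $\mu$.

**Definition 1.** *In an $(S,b)$-method, the node memories hold $S$ bits in total. At each iteration, every node $i$*

1. *receives an independent uniform index $j\in\{1,\dots,m\}$;*
2. *chooses, from its memory and $j$, a point $\mathbf x\in2^{-b}\mathbb Z^p$ with $\|\mathbf x\|_\infty\le2^b$;*
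3. *receives the exact gradient $\nabla f_{i,j}(\mathbf x)$ and updates its memory.*

*The nodes then communicate and update their memories again. The output $\widehat{\mathbf x}$ is a function of the final memories. All maps are arbitrary measurable functions and may use a clock and shared random bits for free.*

A method *attains accuracy $\epsilon$* if $\|\widehat{\mathbf x}-\mathbf x^*\|^2\le\epsilon$ with probability at least $2/3$ on every instance. The lower bound allows unrestricted communication. The algorithm sends at most one vector per edge and iteration.

## III. BT-SVRG: Algorithm and Main Results

### A. *BT-SVRG*

We store gradients at an anchor point for a small random set of samples, and take an SVRG step when these samples are drawn again. An accelerated proximal-point loop [20] surrounds these steps, as in [4]. We call the result bounded-table SVRG.

Given $s\in[n,N]$, each node splits its indices into $\lceil s/n\rceil$ blocks of nearly equal size. Set
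$$\Lambda=\ln\frac{2pN\kappa}{\epsilon},\quad\chi=\min\{\kappa,\sqrt s\},\quad\gamma=\frac L\chi,\quad\alpha=\sqrt{\frac{\chi}{2\kappa}},\quad\Delta=\Big\lceil\frac m\chi\Big\rceil,\quad q=1-\Big(1-\frac1m\Big)^{\Delta}.$$
The routine $\mathrm{Avg}$ runs $\mathcal O(\Lambda/(1-\lambda))$ rounds of multiplication by $W$, followed by as many rounds of coordinatewise maximum over neighbors. Stored numbers have $\mathcal O(\Lambda)$ bits.

**Algorithm 1: BT-SVRG at node $i$.** Start with $\mathbf z^0=\mathbf y=\mathbf 0$. For $k=1,\dots,\mathcal O(\Lambda/\alpha)$:

1. Set $\mathbf x\leftarrow\mathbf y$ and run $\mathcal O(\Lambda)$ epochs of the following form.
   - Set $\mathbf w\leftarrow\mathbf x$. For each block, draw a stack of $\mathcal O(\Lambda)$ independent uniform indices from that block.
   - Query at $\mathbf w$ for $\mathcal O(m\Lambda)$ iterations. Form $\nabla f_i(\mathbf w)$ from the first occurrence of each index. Store $\nabla f_{i,j}(\mathbf w)$ for the indices in the stacks.
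   - Repeat $\lceil1024\chi\rceil$ times: query at $\mathbf x$ for $\Delta$ iterations, and say that block $\mathcal B$ *fires* if its top index $j_{\mathcal B}$ is drawn. Compute
$$\mathbf v_i=\nabla f_i(\mathbf w)+\sum_{\mathcal B\text{ fires}}\frac{|\mathcal B|}{mq}\big(\nabla f_{i,j_{\mathcal B}}(\mathbf x)-\nabla f_{i,j_{\mathcal B}}(\mathbf w)\big),$$
$$\mathbf x\leftarrow\mathbf x-\frac{\mathrm{Avg}(\mathbf v_i)+\gamma(\mathbf x-\mathbf y)}{256L},$$
     and pop the stacks that fired.
2. Set $\mathbf z^k\leftarrow\mathbf x$ and $\mathbf y\leftarrow\mathbf z^k+\frac{1-\alpha}{1+\alpha}(\mathbf z^k-\mathbf z^{k-1})$.

The output is the last $\mathbf z^k$.

### B. *Main results*

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $s\ge1$ and $\Lambda_0=b+\ln(pN\kappa)$. Suppose that $p\ge(N\kappa)^C$, $\epsilon\le(N\kappa)^{-C}$, and $N\ge C\Lambda_0$. On any network, every $(sp,b)$-method that attains accuracy $\epsilon$ under Assumptions 2 and 3 uses at least*
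$$\frac{m}{\Lambda_0^{C}}\left(1+\Big(\frac{\kappa^2}{s}\Big)^{1/4}\right)$$
*iterations.*

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $\epsilon\le1/2$, $n\le s\le N$, and $m\ge\min\{\kappa,\sqrt s\}/(1-\lambda)$. Then BT-SVRG is an $(S,b)$-method with $S=\mathcal O(sp\Lambda^2+N)$ and $b=\mathcal O(\Lambda)$. It attains accuracy $\epsilon$ in*
$$\mathcal O\left(m\Lambda^3\Big(1+\Big(\frac{\kappa^2}{s}\Big)^{1/4}\Big)\right)$$
*iterations.*

The following consequences hold, up to logarithmic factors, where both theorems apply.

(i) If $n\le\kappa^2\le N$, the big-data rate of [1] requires $\kappa^2p$ bits in the network, and this many suffice. The table of GT-SAGA can be made $N/\kappa^2$ times smaller, and no smaller. When $N\approx\kappa^2$, no encoding compresses it.

(ii) Below this threshold, halving the number of iterations takes sixteen times as much storage.

(iii) With a bounded number of nodes and a few vectors per node, $\sqrt\kappa$ passes are necessary. Accelerated full-gradient descent is then optimal.

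(iv) If a sample may be evaluated at two points, the anchor gradients in Algorithm 1 can be recomputed rather than stored. Thus Theorem 1 shows that the fast rate requires either a table or a second evaluation.

## IV. Lower Bound Analysis

Let $\ell=\lceil C_0\Lambda_0\rceil$ for a large absolute constant $C_0$. We write "poly" for quantities bounded by $(N\kappa)^{\mathcal O(1)}$. The constant $C_0$ makes $2^{-\ell}$ and $(13/16)^\ell$ smaller than every inverse poly that occurs. The constant $C$ is chosen last, so that $p$ exceeds every poly that occurs.

Multiplying all components by a constant changes nothing, so we may choose $L$. With $c_1$ the absolute constant of Lemma 1 below, set
$$\nu=\ell^6\sqrt s,\qquad L=\ell^{c_1}\nu,\qquad K=\big\lfloor\sqrt{\kappa/(50L)}\big\rfloor.$$

More than $m/4$ iterations are always needed. Indeed, let every component be $\frac\mu2\|\mathbf x\|^2$, and add $\pm\mu x_1$ to $f_{1,1}$. The two minimizers are $2/N$ apart. In $m/4$ iterations, $f_{1,1}$ is missed with probability at least $3/4$, so the average success probability is at most $5/8$. This proves Theorem 1 when $K<4\ell$. From now on $K\ge4\ell$, which implies $\ell,\nu,L\le\kappa$.

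Let $R$ be the least power of two above $(N\kappa)^3$. We construct components with $\|\mathbf x^*\|\le R$ and gradients at the origin bounded by $R$. After the rescaling in Section II, it suffices to rule out $\|\widehat{\mathbf x}-\mathbf x^*\|\le1$ for query points in
$$\mathcal X=\{\mathbf x\in2^{-b}\mathbb Z^p:\|\mathbf x\|_\infty\le2^bR\}.$$

### A. *Reduction to one machine*

Split the components into $G=\lfloor N/(2\ell)\rfloor$ groups with between $2\ell$ and $4\ell$ members each. In this section, $j$ denotes a group. Put
$$T_0=\lfloor G/4\rfloor,\qquad T=T_0(\lfloor K/\ell\rfloor-1)-1.$$

A *machine* runs for $T$ steps and has at most $2^{2sp}$ states. At step $k$, its state $M_{k-1}$ determines a *candidate query* $z_{k,j}$ for every group $j$. A query consists of a member of the group and a point of $\mathcal X$. An independent uniform group $j_k$ is drawn, the query $z_{k,j_k}$ is answered, and the state is updated. We regard the output as the candidate point of step $T+1$.

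A machine can simulate an $(sp,b)$-method. At each step it picks a uniform slot in $\{1,\dots,4\ell\}$. If that slot of group $j_k$ holds a component of a node not yet served in the current iteration, it serves that node. Otherwise it queries the origin and discards the answer. Once all nodes are served, it performs their communication.

Every component is hit with the same probability, which is at least $1/(2N)$. The nodes therefore receive independent uniform samples, and an iteration takes at most $2n(1+\ln n)$ steps on average. The bookkeeping takes fewer than $p$ bits. Hence a method with at most
$$\frac{T}{20n(1+\ln n)}\ \ge\ \frac{m}{\ell^{\mathcal O(1)}}\Big(\frac{\kappa^2}{s}\Big)^{1/4}\tag{1}$$
iterations is fully simulated with probability at least $0.9$.

### B. *The hard instance*

**The chain.** Let $\mathbf u_1,\dots,\mathbf u_K$ be independent $\mathcal N(\mathbf 0,I/p)$ vectors. Write $y_t=\langle\mathbf u_t,\mathbf x\rangle$ and $y_0=5K$. Let $\phi(0)=0$ and $\phi'(z)=\min\{1,\max\{z,0\}\}$. Define
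$$\tau=(50K^3)^{-1/2},\qquad\varrho(\mathbf x)=\sqrt{1+\tau^2\|\mathbf x\|^2},$$
$$F(\mathbf x)=\sum_{t=1}^K\big[\phi(y_{t-1}-y_t-\varrho)+\varrho\big]+\frac{K\tau^2}2\|\mathbf x\|^2 .$$
Its gradient is $\sum_ta_t(\mathbf x)\mathbf u_t$ plus a multiple of $\mathbf x$, where
$$a_t(\mathbf x)=\phi'(y_t-y_{t+1}-\varrho)-\phi'(y_{t-1}-y_t-\varrho)\in[-1,1].\tag{2}$$
The first term is absent for $t=K$. All coefficients depend on the hidden vectors only through the scalars $y_t$. For $t\ge2$,
$$|y_{t-1}|,|y_t|,|y_{t+1}|\le\tau\|\mathbf x\|/2\quad\Longrightarrow\quad a_t(\mathbf x)=0.\tag{3}$$

**The noise.** We need a smooth random function whose gradient is unpredictable at every scale. The *scales* are the powers of two from $h_{\min}=2^{-b-1}$ to $h_{\max}\in[1/\tau,2/\tau)$. There are at most $\ell$ of them. Let $P$ be the least power of two above $8p2^bR$. At each scale $h$, partition the torus $(\mathbb R/P\mathbb Z)^\ell$ into half-open dyadic cubes of side $h$.

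Fix a power of two $\eta\in[1/(200\ell^3),1/(100\ell^3)]$. Let $\Theta:\mathbb R^\ell\to\mathbb R$ be a $C^3$ function supported in $[0,1]^\ell$ and equal to $z_1$ on the *core* $[\eta,1-\eta]^\ell$. Multiplying $z_1$ by one-dimensional cutoffs gives such a function, with partial derivatives up to order three bounded by $\ell^{\mathcal O(1)}$.

Let $\Pi$ be the finite set of pairs $\pi=(\Omega,\mathbf o)$ with $\Omega\in\{\pm1\}^{\ell\times p}$ and $\mathbf o\in(\eta h_{\min}\mathbb Z\cap[0,h_{\max}))^\ell$. We call $\Omega\mathbf x+\mathbf o$ the *image* of $\mathbf x$ on the torus. For a cube $Q$ with side $h_Q$ and lowest corner $\mathbf q_Q$, let
$$\varphi_{\pi,Q}(\mathbf x)=h_Q^2\,\Theta\big((\Omega\mathbf x+\mathbf o-\mathbf q_Q)/h_Q\big).$$
If the image of $\mathbf x$ is in the core of $Q$, then $\nabla\varphi_{\pi,Q}(\mathbf x)=h_Q\boldsymbol\omega$, where $\boldsymbol\omega^\top$ is the first row of $\Omega$. If the image is outside $Q$, the gradient is zero. With $\sigma=\sqrt G\,\nu/\tau$, define
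$$g(\mathbf x)=\sigma\langle\mathbf c,\mathbf x\rangle+\frac{\nu}{\sqrt{|\Pi|}}\sum_{\pi,Q}n_{\pi,Q}\,\varphi_{\pi,Q}(\mathbf x),\qquad(\mathbf c,(n_{\pi,Q}))\sim\mathcal N(\mathbf 0,I/p).$$

Every component receives an independent copy of $g$. The component is $F+g-\bar g$, where $\bar g$ averages the copies in its group. The components therefore average exactly to $F$. Let $D_j$ collect the Gaussian coefficients of group $j$. A query $z$ to this group at the point $\mathbf x$ returns
$$\nabla F(\mathbf x)+A(z)D_j,\qquad A(z)A(z)^\top\succeq\tfrac12\sigma^2I,\tag{4}$$
where $A(z)$ is a deterministic matrix. The inequality follows from the linear terms alone.

**Lemma 1.** *For a suitable absolute $c_1$, the following hold with probability at least $0.99$:*

- *Assumptions 2 and 3 hold with $\mu=L/\kappa$;*
- *all component gradients at the origin have norm at most $R$;*
- *$\|\mathbf u_t\|\le\sqrt2$ for all $t$, $\|\mathbf x^*\|\le\sqrt2/\tau$, and $\langle\mathbf u_K,\mathbf x^*\rangle\ge5K/2$.*

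*Proof.* Since $p\gg K$, the Gram matrix of the $\mathbf u_t$ has eigenvalues in $[1/2,2]$ with probability at least $0.999$.

The map $(z,\varrho)\mapsto\phi(z-\varrho)+\varrho$ is convex and nondecreasing in $\varrho$. Hence $F$ is strongly convex with modulus $K\tau^2\ge L/\kappa$. Since $\|\nabla\varrho\|\le\tau$ and $\|\nabla^2\varrho\|\le\tau^2$, its smoothness constant is at most $(2\sqrt2+\tau\sqrt K)^2+2K\tau^2\le10$.

Some point with all $y_t=5K$ has norm at most $1/\tau$, and $F\le2K$ there. Moreover,
$$F\ge K+K\tau^2\|\mathbf x\|^2/2,\qquad F\ge5K-y_K-K/2,$$
where the second bound uses $\phi(z)\ge z-1/2$. Both claims about $\mathbf x^*$ follow.

For $\|\mathbf v\|\le1$, consider the centered Gaussian process $\mathbf v^\top\nabla^2g(\mathbf x)\mathbf v$. For each $\pi$ and each scale, at most one cube contributes, and its second derivative along $\mathbf v$ is at most $\ell^{\mathcal O(1)}\|\Omega\mathbf v\|_1^2$ in absolute value. By Khintchine's inequality, every fixed moment of $\|\Omega\mathbf v\|_1$ over uniform $\pi$ is $\ell^{\mathcal O(1)}$. The process thus has standard deviation at most $\nu\ell^{\mathcal O(1)}/\sqrt p$. The same calculation for its derivatives bounds the standard deviation of an increment by
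$$\nu\ell^{\mathcal O(1)}p^{-1/2}\big(2^b\|\mathbf x-\mathbf x'\|+\|\mathbf v-\mathbf v'\|\big).$$

The process is $P$-periodic in each coordinate of $\mathbf x$. In the metric in parentheses, its index set therefore has $\varepsilon$-nets of logarithmic size $\mathcal O(p(\ell+\ln\varepsilon^{-1}))$. Dudley's inequality and Gaussian concentration [21] give $\sup_{\mathbf x}\|\nabla^2g\|\le\nu\ell^{\mathcal O(1)}$, except with probability $e^{-p}$. This fixes $c_1$.

Finally, $\mathbb E\|\nabla g(\mathbf 0)\|^2\le\sigma^2+L^2h_{\max}^2\le5N\kappa^4$. Markov's inequality and a union bound over the $N$ copies finish the proof. □

For a level $t$ and a set $Z$ of queries to one group, let $H_Z\mathbf e$ be the minimum-norm solution $D$ of
$$A(z)D=a_t(\mathbf x)\,\mathbf e\quad\text{for every }z\in Z,\text{ where }\mathbf x\text{ is the point of }z.$$
This is the smallest change of the noise that imitates moving $\mathbf u_t$ by $\mathbf e$ in the answers. We set $\|H_Z\|=\infty$ if the system is unsolvable for some $\mathbf e$. If $Z\subset Z'$ and $\|H_{Z'}\|<\infty$, then
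$$H_Z=P_ZH_{Z'},\tag{5}$$
where $P_Z$ projects onto the span of the rows of $A(z)$, $z\in Z$.

**Lemma 2.** *Let $|Z|\le T$ and $\rho\ge\tau$. Suppose that $a_t$ is $\rho$-Lipschitz on the points of $Z$ and is nonzero for at most $\ell$ queries in $Z$. Then $\|H_Z\|\le8\ell^{3/2}\rho/\nu$.*

*Proof.* Call a point of $Z$ *active* if $a_t\ne0$ there. Call $\pi$ *good* if every active $\mathbf x$ satisfies two conditions:

- its image lies in the core of its cube at every scale;
- $\|\Omega(\mathbf x-\mathbf x')\|_\infty\ge\|\mathbf x-\mathbf x'\|/2$ for all points $\mathbf x'$ of $Z$.

For uniform $\pi$, the first condition fails with probability at most $2\eta\ell^3$. By the Paley–Zygmund inequality, each row of $\Omega$ separates a given pair as required with probability at least $3/16$. The second condition therefore fails with probability at most $\ell T(13/16)^\ell$. So $\pi$ is good with probability at least $11/12$. Since $\mathbb E\langle\boldsymbol\omega,\mathbf v\rangle^4\le3\|\mathbf v\|^4$, Cauchy–Schwarz gives
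$$\Sigma\triangleq\mathbb E[1_{\rm good}\,\boldsymbol\omega\boldsymbol\omega^\top]\succeq I/2.$$

Fix a good $\pi$. Call a cube *pure* if it contains the image of an active point and of no inactive point. Choose a representative active point $\mathbf x_Q$ for each pure cube. Set $\beta_Q=a_t(\mathbf x_Q)-a_t(\mathbf x_{Q^+})$ if $Q$ has a pure parent $Q^+$, and $\beta_Q=a_t(\mathbf x_Q)$ otherwise.

An active point is alone in its finest cube. The coefficients therefore telescope, and
$$\sum_{Q\text{ pure}}\frac{\beta_Q}{h_Q}\nabla\varphi_{\pi,Q}(\mathbf x)=a_t(\mathbf x)\boldsymbol\omega\quad\text{at every point of }Z.$$
Any point whose image is in the parent of $Q$ lies within $4h_Q$ of $\mathbf x_Q$. If that parent is not pure, one such point is inactive. Hence $|\beta_Q|\le4\rho h_Q$. At the top scale this bound follows from $|a_t|\le1\le\rho h_{\max}$. There are at most $\ell^2$ pure cubes.

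Now take $\mathbf c=\mathbf 0$ and
$$n_{\pi,Q}=\frac{\langle\boldsymbol\omega,\Sigma^{-1}\mathbf e\rangle}{\nu\sqrt{|\Pi|}}\cdot\frac{\beta_Q}{h_Q}$$
for good $\pi$ and pure $Q$, with all other coefficients zero. Then $\nabla g(\mathbf x)=a_t(\mathbf x)\mathbf e$ at the points of $Z$. The squared norm of the coefficients is at most $32\ell^2\rho^2\|\mathbf e\|^2/\nu^2$.

Give these coefficients to $\ell$ members of the group, including all members queried at active points. Give their negatives to $\ell$ other members, and zero to the rest. Then $\bar g=0$, all constraints hold, and the squared norm is multiplied by $2\ell$. □

### C. *Proof of Theorem 1*

Divide steps $1,\dots,T+1$ into *windows* $r=1,2,\dots$ of length $T_0$, and set
$$\rho_{r,t}=\max\{2^{r\ell-t},\tau/2\}.$$

**Proposition 1.** *For every deterministic machine, the following holds with probability at least $0.9$. For all $r$ and $t$, and all $\mathbf x,\mathbf x'$ among the origin and the candidate points of windows $1,\dots,r$,*
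$$|\langle\mathbf u_t,\mathbf x-\mathbf x'\rangle|\le\rho_{r,t}\|\mathbf x-\mathbf x'\|.\tag{6}$$

We first deduce the theorem. In the last window $\rho_{r,K}=\tau/2$, so (6) gives $\langle\mathbf u_K,\widehat{\mathbf x}\rangle\le\tau\|\widehat{\mathbf x}\|/2$. On the event of Lemma 1, an output within distance one of $\mathbf x^*$ would satisfy
$$\|\widehat{\mathbf x}\|\le2/\tau,\qquad\langle\mathbf u_K,\widehat{\mathbf x}\rangle\ge5K/2-\sqrt2>1.$$
These bounds are incompatible. A machine therefore succeeds with probability at most $0.11$, and averaging over its random bits extends this to randomized machines.

A method that attains accuracy $\epsilon$ within the number of iterations in (1) would give a machine with success probability at least $0.99\cdot\frac23-0.1>0.11$. No such method exists. □

### D. *Proof of Proposition 1*

A *target* consists of a candidate label $(\theta+1,j)$ in some window $r$, a level $t\ge r\ell$, and either the origin or a candidate label from a step at most $\theta+1$. The number of targets is poly. Let $\delta$ be $1/100$ divided by this number.

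Fix a target, and let its window begin at step $k_0+1$. Let $X$ be the normalized difference of its two points, with $X=\mathbf 0$ if they coincide. Thus $X$ is a function of $M_\theta$ and at most one other state. Put
$$\Gamma=72\ell^{3/2}\rho_{r,t}/\nu\le1,\qquad B=81\Gamma^2s.$$

For $k_0<k\le\theta$, let $Z_{k,j}$ consist of $z_{k,j}$ and all queries actually made to group $j$ before step $k$. Define
$$\boldsymbol\xi_{k,j}=H_{Z_{k,j}}^\top D_j\ \text{ if }\|H_{Z_{k,j}}\|\le\Gamma,\qquad\boldsymbol\xi_{k,j}=\mathbf 0\ \text{ otherwise}.$$
This vector depends only on the instance and on $j_1,\dots,j_{k-1}$. Let $\mathcal R_k$ be the set of groups not drawn at steps $k+1,\dots,\theta$. With $w_k=(1-1/G)^{-(\theta-k)-1}$, set
$$\Xi=\sum_{k=k_0+1}^{\theta}w_k\sum_{j\in\mathcal R_k}\Big(1_{j=j_k}-\frac1G\Big)\boldsymbol\xi_{k,j}.$$

Lemma 3 shows that correlating with $\mathbf u_t$ requires correlating with $\Xi$. Lemmas 4 and 5 show that a small memory cannot do so.

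We use one Gaussian fact repeatedly. If linear functionals of an $\mathcal N(\mathbf 0,I/p)$ vector are revealed adaptively, its component orthogonal to them remains conditionally centered Gaussian, with variance $1/p$ in each direction.

**Lemma 3.** *Let $\mathcal A$ be the event that $a_t$ vanishes at all points queried up to step $k_0$, and that $\|H_{Z_{k,j}}\|\le\Gamma$ for all $j$ and $k_0<k\le\theta$. Then*
$$\mathbb E\big[1_{\mathcal A}\langle X,\mathbf u_t-\Xi\rangle^2\big]\le\mathrm{poly}/p.$$

*Proof.* Fix the group sequence and all hidden vectors other than $\mathbf u_t$. Let $\mathbf g=(\mathbf u_t,D_1,\dots,D_G)$. At each step, first reveal $\langle\mathbf u_t,\mathbf x\rangle$, which determines all coefficients of $\nabla F(\mathbf x)$. Then reveal $a_t(\mathbf x)\mathbf u_t+A(z)D_j$. These are linear functionals of $\mathbf g$, and they determine the answer (4).

Let $H_j$ be the operator for the queries made so far to group $j$. Stop before an answer that would make $\|H_j\|>\Gamma$. On $\mathcal A$, this does not happen through step $\theta$. Define
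$$V\mathbf e=(\mathbf e,-H_1\mathbf e,\dots,-H_G\mathbf e),\qquad\|V\|^2\le1+G.$$
Let $P_*$ project onto the revealed functionals. We track $V^\top P_*\mathbf g$, which starts at zero.

When a query is added to a group, the change in $V\mathbf e$ is orthogonal to all earlier functionals, by (5). Each revelation therefore changes $V^\top P_*\mathbf g$ by $V^\top(P_*^{\rm new}-P_*^{\rm old})\mathbf g$, where the matrix is known beforehand.

If $\mathbf e$ is orthogonal to all query points so far, then $V\mathbf e$ is orthogonal to every revealed functional. That matrix thus has rank at most $T$. The increments are martingale differences with second moment at most $T(1+G)/p$, and there are at most $2T$ of them.

Given the revealed values, $X$ is known and $\langle VX,(I-P_*)\mathbf g\rangle$ has second moment at most $(1+G)/p$. Writing $\bar{\boldsymbol\xi}_j=H_j^\top D_j$ after step $\theta$, we obtain
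$$\mathbb E\Big[1_{\mathcal A}\big\langle X,\mathbf u_t-\textstyle\sum_j\bar{\boldsymbol\xi}_j\big\rangle^2\Big]\le\mathrm{poly}/p.$$

It remains to compare $\sum_j\bar{\boldsymbol\xi}_j$ with $\Xi$ on $\mathcal A$. If $j$ is not drawn in steps $k_0+1,\dots,\theta$, then $\bar{\boldsymbol\xi}_j=\mathbf 0$. If it is last drawn at step $k$, then $\boldsymbol\xi_{k,j}=\bar{\boldsymbol\xi}_j$, and a geometric sum gives $w_k-\frac1G\sum_{k'=k}^\theta w_{k'}=1$. Hence
$$\sum_j\bar{\boldsymbol\xi}_j-\Xi=\frac1G\sum_kw_k\sum_{j\in\mathcal R_k\setminus\{j_k\}}(\boldsymbol\xi_{k,j}-\bar{\boldsymbol\xi}_j).$$
By (5), each difference involves only the part of $D_j$ that is unobserved after step $\theta$. Conditionally on all hidden vectors and answers, its inner product with $X$ has second moment at most $\Gamma^2/p$. Since $w_k\le2$, the claim follows. □

We now measure what the machine can still recover about groups that will not be drawn again. Fix the instance, a step $k\in(k_0,\theta]$, and $j_1,\dots,j_{k-1}$. Each continuation $(j_k,\dots,j_\theta)$ gives a value of $X$.

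Let $J=\lceil T_0/\delta^2\rceil$. For a set $U$ of groups, a *$U$-test* is a list of $J$ continuations with $j_{k+1},\dots,j_\theta\notin U$, each carrying a sign in $\{0,\pm1\}$. Its value $\boldsymbol\psi$ is the average of the signed values of $X$. For $j\in U$, let
$$c_{k,j}(U)=\max_{U\text{-tests}}\frac{\langle\boldsymbol\psi,\boldsymbol\xi_{k,j}\rangle^2}{\|\boldsymbol\psi\|^2},\qquad\text{with }0/0=0.$$
Enlarging $U$ removes tests, so $c_{k,j}(U)$ is nonincreasing in $U$.

**Lemma 4.** *With probability at least $1-e^{-p}$ over the instance,*
$$\sum_{j\in U}c_{k,j}(U)\le B\tag{7}$$
*holds simultaneously for all targets, steps $k$, histories $j_1,\dots,j_{k-1}$, and sets $U$.*

*Proof.* Fix these objects and one test for each $j\in U$. The number of choices is $e^{\rm poly}\le e^p$. Also fix a guess for $M_{k-1}$ and, if it precedes step $k$, for the other state on which $X$ depends. There are at most $2^{4sp}$ guesses. This is the only use of the storage bound.

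Let $z_j$ be the candidate query at step $k$ under the guess. Reveal all hidden vectors, all $D_j$ with $j\notin U$, and $A(z_j)D_j$ for $j\in U$. These determine the normalized test values $\widehat{\boldsymbol\psi}_j$ computed from the guess, because a continuation can use a group in $U$ only at step $k$.

Next run the true machine through step $k-1$, revealing its answers in order. For each $j\in U$, track $H_Z^\top D_j$, where $Z$ consists of $z_j$ and the queries made to $j$ so far. Freeze this process before $\|H_Z\|$ would exceed $\Gamma$, and let $\mathbf d_j$ be its total change.

By (5), the increments are conditionally centered Gaussian. Their covariances are $(H_{Z'}^\top H_{Z'}-H_Z^\top H_Z)/p$, which sum to at most $\Gamma^2I/p$. For a unit vector $(\lambda_j)_{j\in U}$, the exponential martingale bound gives
$$\mathbb P\Big(\sum_{j\in U}\lambda_j\langle\widehat{\boldsymbol\psi}_j,\mathbf d_j\rangle>4\Gamma\sqrt s\Big)\le e^{-8sp}.$$
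A $\frac12$-net of the unit sphere shows that $(\sum_j\langle\widehat{\boldsymbol\psi}_j,\mathbf d_j\rangle^2)^{1/2}\le8\Gamma\sqrt s$, except with probability $5^Ge^{-8sp}$.

The initial values $H_{\{z_j\}}^\top D_j$ form a Gaussian vector of dimension at most $Gp$, given the hidden vectors. By (2) and (4), its covariance is at most $2I/(\sigma^2p)$. Except with probability $e^{-8sp}$, its norm is at most
$$\sqrt2(\sqrt G+4\sqrt s)/\sigma\le\Gamma\sqrt s.$$

A union bound makes both estimates hold for all choices and guesses. For the correct guess, each $\boldsymbol\xi_{k,j}$ is either zero or the initial value plus $\mathbf d_j$. Indeed, $H_Z$ does not depend on the order of the queries, and its norm is monotone in $Z$. This proves (7). □

**Lemma 5.** *Fix an instance satisfying (7), and fix $j_1,\dots,j_{k_0}$. Over the remaining draws,*
$$\mathbb P\big(|\langle X,\Xi\rangle|>\ell^3\sqrt B\big)\le2\delta.$$

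*Proof.* At each step $k\in(k_0,\theta]$, draw an extra independent uniform group $j_k'$ that the machine never sees. Let $U_k$ be the set of groups occurring in neither sequence at steps $k+1,\dots,\theta$. Then $|U_k|\ge G/2$. Define
$$Y_k=c_{k,j_k}(U_{k-1}\cup\{j_k\})+c_{k,j_k'}(U_{k-1}\cup\{j'_k\})\le2B.$$

*Step 1: $\sum_kY_k\le10\ell^3B$, except with probability $2G2^{-\ell}$.*

Condition on the draws before step $k$, and let
$$\mathcal E(U)=\sum_{j\notin U}c_{k,j}(U\cup\{j\}).$$
This function is nonincreasing in $U$. Take $U$ uniform of size $a=\lfloor G/(2\ell)\rfloor$ and $j$ uniform outside it. Given $U\cup\{j\}$, the element $j$ is uniform in this set. Hence (7) gives $\mathbb E\,\mathcal E(U)\le GB/(a+1)\le2\ell B$, and $\mathcal E(U)\le4\ell B$ with probability at least $1/2$.

The set $U_{k-1}$ is independent of the earlier draws, is uniform given its size, and has at least $G/2$ elements. It can thus be coupled to contain $\ell$ independent uniform sets of size $a$. By monotonicity, $\mathcal E(U_{k-1})\le4\ell B$, except with probability $2^{-\ell}$.

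Except with probability $G2^{-\ell}$, no group occurs $\ell$ times in the two sequences. In that case $|U_{k-1}^c|\ge2(\theta-k+1)/\ell$ for every $k$.

Let $\mathcal H_k$ be generated by $U_k$ and the draws through step $k$. This is a filtration, since $U_{k-1}=U_k\setminus\{j_k,j'_k\}$. Given $\mathcal H_{k-1}$, each of $j_k$ and $j_k'$ is uniform on $U_{k-1}^c$. Outside the exceptional events,
$$\sum_k\mathbb E[Y_k\mid\mathcal H_{k-1}]=\sum_k\frac{2\mathcal E(U_{k-1})}{|U_{k-1}^c|}\le\sum_k\frac{4\ell^2B}{\theta-k+1}\le4\ell^3B.$$
Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_k(Y_k-2\mathbb E[Y_k\mid\mathcal H_{k-1}])/(2B)\big)$ is a supermartingale. Its final value exceeds $e^\ell$ with probability at most $e^{-\ell}$. This proves Step 1.

*Step 2: symmetrization.*

Let $E=\{\langle X,\Xi\rangle>\ell^3\sqrt B\}$ and $\Psi=X1_E$. Suppose that $\mathbb P(E)>\delta$.

Generate the two sequences by drawing independent uniform pairs $(i_k,i_k')$ and fair signs $\varsigma_k$. Set $(j_k,j'_k)=(i_k,i_k')$ if $\varsigma_k=1$, and swap the pair otherwise. The sets $U_k$ do not depend on the signs. Define
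$$\boldsymbol\zeta_k=1_{i_k\in U_k}\boldsymbol\xi_{k,i_k}-1_{i_k'\in U_k}\boldsymbol\xi_{k,i_k'},\qquad w_k'=w_k(1-1/G)^{-(\theta-k)}\le2.$$
Given the real sequence, a group in $\mathcal R_k$ belongs to $U_k$ with probability $(1-1/G)^{\theta-k}$, independently of $j_k'$. Therefore $\Xi$ is the conditional mean of $\sum_kw_k'\varsigma_k\boldsymbol\zeta_k$.

The vector $\boldsymbol\zeta_k$ is determined by the pairs and the earlier signs. With $\mathbf m_k=\mathbb E[\varsigma_k\Psi\mid\text{pairs},\varsigma_{<k}]$, it follows that
$$\mathbb E\langle\Psi,\Xi\rangle=\sum_kw'_k\,\mathbb E\langle\mathbf m_k,\boldsymbol\zeta_k\rangle.$$

The average of $J$ conditionally independent copies of $\varsigma_k\Psi$ is the value $\boldsymbol\psi$ of a $U_k$-test. It has mean $\mathbf m_k$ and satisfies $\mathbb E\|\boldsymbol\psi\|\le\|\mathbf m_k\|+J^{-1/2}$. For $j\in U_k$, this gives
$$|\langle\mathbf m_k,\boldsymbol\xi_{k,j}\rangle|\le(\|\mathbf m_k\|+J^{-1/2})\sqrt{c_{k,j}(U_k)}.$$
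Monotonicity of $c_{k,j}$ and Cauchy–Schwarz now yield
$$\mathbb E\langle\Psi,\Xi\rangle\le3\,\mathbb E\Big[\Big(\big(\textstyle\sum_k\|\mathbf m_k\|^2\big)^{1/2}+\delta\Big)\big(\textstyle\sum_kY_k\big)^{1/2}\Big].\tag{8}$$

The vectors $\varsigma_k\mathbf m_k$ are martingale differences of $\Psi$. Burkholder's inequality for Hilbert-space martingales [22] states that, for $1<\beta\le2$,
$$\big\|(\textstyle\sum_k\|\mathbf m_k\|^2)^{1/2}\big\|_{L^\beta}\le(\beta-1)^{-1}\|\Psi\|_{L^\beta}.$$
Take $\beta=1+1/\ell$. Since $\mathbb P(E)>\delta\ge2^{-\ell}$, the right side is at most $2\ell\,\mathbb P(E)$.

The exceptional event of Step 1 contributes $\mathcal O(G2^{-\ell}T_0\sqrt B)\le\delta\sqrt B$ to (8). Hence
$$\ell^3\sqrt B\,\mathbb P(E)\le\mathbb E\langle\Psi,\Xi\rangle\le\mathcal O(\ell^{5/2})\sqrt B\,\mathbb P(E),$$
which is false for large $C_0$. So $\mathbb P(E)\le\delta$. The same argument applies to $-X$. □

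We can now prove Proposition 1. With probability at least $0.97$, the events of Lemmas 1 and 4 hold and no group is drawn $\ell$ times in any window. Suppose that (6) nevertheless fails.

Since $\rho_{r,t}$ is nondecreasing in $r$, it suffices to check each pair in the window of its later point. Let $\theta+1$ be the first step at which a violation appears, with window $r$ and level $t$. As $\|\mathbf u_t\|\le2$, we have $t\ge r\ell$, so the violation defines a target.

The event $\mathcal A$ holds for this target, for two reasons.

- We have $\rho_{r-1,t-1}=\tau/2$. By (3) and (6), $a_t$ vanishes at all points from earlier windows.
- By (2) and (6), $a_t$ is Lipschitz on the candidate points through step $\theta$, with constant at most
$$\rho_{r,t-1}+2\rho_{r,t}+\rho_{r,t+1}+2\tau\le9\rho_{r,t}.$$
Each $Z_{k,j}$ has at most $\ell$ queries from window $r$, so Lemma 2 gives $\|H_{Z_{k,j}}\|\le\Gamma$.

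The choice of $\nu$ ensures $\ell^3\sqrt B\le\rho_{r,t}/2$. The violation therefore forces either $|\langle X,\Xi\rangle|>\ell^3\sqrt B$ or $|\langle X,\mathbf u_t-\Xi\rangle|>\tau/4$. For a fixed target, Lemma 5 bounds the probability of the first case by $2\delta$. Lemma 3 and Markov's inequality bound the second by $\mathrm{poly}/p\le\delta$. Summing over targets gives a total failure probability of at most $0.06$. □

## V. Convergence Analysis

We now prove Theorem 2. Assume first that every index appears during each anchor phase and that no stack empties. Assume also that rounding and averaging perturb each update by at most $\delta_0=e^{-C_1\Lambda}$, for a large constant $C_1$. We justify these assumptions at the end.

*The estimator.* The top indices at a node lie in distinct blocks. By symmetry, the law of the firing pattern does not depend on their values. An index that has not fired has not affected the iterates. The top indices therefore remain independent and uniform given the past iterates and firings. Each block fires with probability $q\ge1/(2\chi)$, so $\mathbf v=\frac1n\sum_i\mathbf v_i$ has conditional mean $\nabla F(\mathbf x)$.

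Write $\mathbf d_{\mathcal B}=|\mathcal B|(\nabla f_{i,j_{\mathcal B}}(\mathbf x)-\nabla f_{i,j_{\mathcal B}}(\mathbf w))$. Two firing indicators at the same node have covariance $-c$, where $0\le c\le q^2$. The variance of that node's sum over fired blocks is
$$q\sum_{\mathcal B}\mathbb E\|\mathbf d_{\mathcal B}\|^2-(q^2-c)\sum_{\mathcal B}\|\mathbb E\mathbf d_{\mathcal B}\|^2-c\Big\|\sum_{\mathcal B}\mathbb E\mathbf d_{\mathcal B}\Big\|^2\le q\sum_{\mathcal B}\mathbb E\|\mathbf d_{\mathcal B}\|^2.$$
Different nodes are independent, and $|\mathcal B|\le2N/s$. Thus
$$\mathbb E\|\mathbf v-\nabla F(\mathbf x)\|^2\le\frac{2L^2}{sq}\|\mathbf x-\mathbf w\|^2\le\frac{4L^2}{\chi}\|\mathbf x-\mathbf w\|^2.\tag{9}$$

*One epoch.* The function $F(\mathbf x)+\frac\gamma2\|\mathbf x-\mathbf y\|^2$ is $2L$-smooth and $\gamma$-strongly convex. Let $e_k$ be the mean squared distance to its minimizer after $k$ inner steps. An exact gradient step multiplies the squared distance by at most $1-1/(256\chi)$. By (9) and Young's inequality,
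$$\begin{aligned}e_{k+1}&\le\Big(1+\frac1{1024\chi}\Big)\Big[\Big(1-\frac1{256\chi}\Big)e_k+\frac{e_k+e_0}{8192\chi}\Big]+\mathcal O(\chi\delta_0^2)\\&\le\Big(1-\frac1{512\chi}\Big)e_k+\frac{e_0}{4096\chi}+\mathcal O(\chi\delta_0^2).\end{aligned}$$
The error at the end of the epoch is at most $(e^{-2}+1/8)e_0+\mathcal O(\chi^2\delta_0^2)\le e_0/2+\mathcal O(\chi^2\delta_0^2)$.

*The outer loop.* The exact minimizer above is a gradient step from $\mathbf y$ on the Moreau envelope of $F$. This envelope is $\gamma$-smooth and $(\mu/2)$-strongly convex, and has minimizer $\mathbf x^*$. Let $\varepsilon_k$ be the distance from $\mathbf z^k$ to the exact step. The bound for accelerated gradient descent with errors [23, Prop. 4] gives
$$\|\mathbf z^k-\mathbf x^*\|\le\frac2\alpha(1-\alpha)^{k/2}\|\mathbf x^*\|+\frac2{\alpha^2}\sum_{k'\le k}\varepsilon_{k'}.$$

The inner loop starts within $\|\mathbf y-\mathbf x^*\|$ of its minimizer. After $\mathcal O(\Lambda)$ epochs, therefore,
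$$\|\varepsilon_k\|_{L^2}\le\delta_0\|\mathbf y-\mathbf x^*\|_{L^2}+\mathcal O(\chi\delta_0).$$
This also covers the rounding of $\mathbf y$, since the proximal map is nonexpansive. By induction, all iterates have $L^2$ norm $\mathcal O(\sqrt\kappa)$. After $\mathcal O(\Lambda/\alpha)$ outer steps, $\mathbb E\|\mathbf z^k-\mathbf x^*\|^2\le\epsilon/10$, so the output is accurate with probability at least $0.9$.

*Implementation.* An anchor phase misses an index with probability $e^{-\Omega(\Lambda)}$. Since $\chi\le m$, a block fires $\mathcal O(1)$ times per epoch on average, so its stack empties with probability $e^{-\Omega(\Lambda)}$. By Markov's inequality, all vectors have norm $e^{\mathcal O(\Lambda)}$ with high probability. With large enough constants, these failures have total probability at most $0.1$. For the analysis above, continue the process with exact operations after a failure.

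For vectors of this size, $\mathcal O(\Lambda)$ bits per coordinate and $\mathcal O(\Lambda/(1-\lambda))$ averaging rounds give error at most $\delta_0$. The corresponding power of $W$ has only positive entries. The maximum rounds therefore reach every node and leave all nodes with the same vector.

Since $\chi/(1-\lambda)\le m$, an epoch lasts $\mathcal O(m\Lambda)$ iterations. There are $\mathcal O(\Lambda^2\sqrt{\kappa/\chi})$ epochs. The network stores $\mathcal O(s\Lambda)$ vectors and indices, together with $N$ bits that mark the indices seen in an anchor phase. This proves Theorem 2. □

## VI. Conclusions

For strongly convex sums of smooth components, accessed through one gradient per independent uniform sample, storage for $s$ vectors permits $\widetilde\Theta(1+(\kappa^2/s)^{1/4})$ passes under the conditions of Theorems 1 and 2. This determines how much of the GT-SAGA table is needed and what is lost when less is kept, for any encoding of the memory. The lower bound uses non-convex components, high dimension, and finite-precision query points. It does not settle the tradeoff for convex components or other sampling orders, and we have not optimized its logarithmic factors.

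## References

[1] R. Xin, B. Li, S. Kar, and U. A. Khan, "GT-SAGA: A fast incremental gradient method for decentralized finite-sum minimization," in *IEEE CDC*, 2020.

[2] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *NeurIPS*, 2014.

[3] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NeurIPS*, 2013.

[4] S. Shalev-Shwartz, "SDCA without duality, regularization, and individual convexity," in *ICML*, 2016.

[5] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," *arXiv:1802.03866*, 2018.

[6] Z. Liu and B. K. H. Low, "Decentralized sum-of-nonconvex optimization," in *AAAI*, 2024.

[7] A. Raj and S. U. Stich, "k-SVRG: Variance reduction for large scale optimization," *arXiv:1805.00982*, 2018.

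[8] I. Sokolov, L. Condat, and P. Richtárik, "SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums," *arXiv:2606.15832*, 2026.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[10] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," *arXiv:1901.11224*, 2019.

[11] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," *arXiv:2609.00045*, 2026.

[12] Y. Arjevani, "Limitations on variance-reduction and acceleration schemes for finite sum optimization," *arXiv:1706.01686*, 2017.

[13] Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin, "On the complexity of minimizing convex finite sums without using the indices of the individual functions," *arXiv:2002.03273*, 2020.

[14] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *COLT*, 2022.

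[15] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[16] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *STOC*, 2018.

[17] Y. Zhang, J. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," in *NeurIPS*, 2013.

[18] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, no. 5, 1998.

[19] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[20] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *NeurIPS*, 2015.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

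[22] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, vol. 157–158, 1988.

[23] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *NeurIPS*, 2011.
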